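# From the Feedback Canonical Form to a Unique Parallel Decomposition of Nonlinear DAE Control Systems around an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback canonical form **FBCF** splits a linear differential-algebraic control system (DACS) into uniquely determined indecomposable blocks. We prove that such a unique splitting exists for every $\mathcal C^\infty$ or real analytic DACS $E(x)\dot x=F(x)+G(x)u$, locally around an equilibrium, with no assumption on ranks, index, involutivity or controllability. The system is externally feedback equivalent to the parallel product of a linear system in the **FBCF** and finitely many indecomposable nonlinearizable systems. These factors are unique up to equivalence and order, so common factors can be cancelled. Unique decomposition follows for vector fields and ODE control systems around an equilibrium, and for germs of constant rank distributions. Next, we show that an equivalence between two such products singles out a matching of their nonlinear factors and induces equivalences between them. Finally, the multiplicity of each linear block is obtained from the rank of a pairing between the solution spaces of two systems of linear partial differential equations. The nonlinear factors themselves are not classified, and uniqueness fails away from equilibria.

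## 1. Introduction

We study nonlinear differential-algebraic control systems (DACSs)
$$\Xi:\quad E(x)\dot x=F(x)+G(x)u,\qquad F(0)=0,\tag{1}$$
with generalized state $x\in\mathbb R^n$, control $u\in\mathbb R^m$ and $l$ equations. We write $\Xi=\Xi_{l,n,m}=(E,F,G)$ and allow $l$, $n$ and $m$ to be zero. All maps are germs at the origin. The word *smooth* means either $\mathcal C^\infty$ or real analytic, the same choice being made for systems and transformations. A linear DACS $E\dot x=Hx+Lu$ is denoted by $\Delta=(E,H,L)$.

The canonical forms of Kronecker, Brunovský [3] and Morse [17] and the **FBCF** of Loiseau, Özçaldiran, Malabre and Karcanias [15] share a common structure. Each of them lists certain indecomposable blocks and asserts that every system is a parallel product of uniquely determined blocks. Chen and Respondek [6] derived the **FBCF** from an extension of the Morse form. Their tool is the explicitation, which turns a DACS into an ODE control system (ODECS) with two kinds of inputs. For the uniqueness of the indices and for related quasi forms, see [2].

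Nonlinear results in this direction give conditions under which a system has a form prescribed in advance. Feedback linearization is treated in [13] for ODECSs and in [5] for DACSs with a completely controllable linear target. Partial linearization is treated in [16], nonlinear Weierstrass forms in [7], and cascade and parallel decompositions of ODECSs in [14, 18].

We ask a different question. If a nonlinear system is split into indecomposable parts in two ways, must the parts be the same? A positive answer makes the parts invariants of the system and reduces the classification of all systems to that of the indecomposable ones. To our knowledge, the question has not been answered even for smooth vector fields. The linear proof does not carry over, because maps between nonlinear systems cannot be added, and their kernels and images need not be manifolds.

We answer the question for all systems (1). Theorems 3.2 and 3.3 give the feedback canonical decomposition
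$$\textbf{FBCD}:\quad \Xi\sim\Delta\times\Xi_1\times\dots\times\Xi_k,$$
where $\Delta$ is in the **FBCF**, the $\Xi_i$ are indecomposable and not linearizable, and all factors are unique up to equivalence and order. Theorem 3.7 shows that the nonlinear factors are matched canonically, unlike linear blocks, which can be mixed. Theorem 4.2 determines $\Delta$ from linear equations.

The closest earlier result that we know is due to Hauser and Müller [11]. They proved cancellation for germs of complex analytic spaces and unique factorization for the algebraic ones. In our terms, these are complex systems with no derivatives and no controls. We also borrow several ideas:

- The overall scheme, a Fitting lemma for round trips followed by an exchange, is that of the classical Krull–Remak–Schmidt theorem. Counting summands by a composition pairing is standard for modules.
- Morphisms of control systems are studied in [9], and the binary operation attached to a product is studied in [4].
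- Proposition 2.3 adapts Irwin's proof of the stable manifold theorem [12].
- Linearization by means of a dilation symmetry is classical, see [10].
- The linear part plays the role of the Euclidean factor in de Rham's theorem [8].

Two steps are specific to the present problem. We construct stable *subsystems*, which carry their own inputs and equations. We also extract from two decompositions a partial substitute for addition.

Section 2 introduces morphisms and states three tools. Section 3 contains the uniqueness theorems, and Section 4 deals with the linear part. Section 5 gives an example. Proofs are collected in Section 6 and conclusions in Section 7. The Appendix recalls two classical results.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $D\psi$ | Jacobian matrix of $\psi$ |
| $T\Phi$ | tangent map $D\Phi(0)$ |
| $L_fh$, $[X,Y]$ | Lie derivative and Lie bracket $DY\,X-DX\,Y$ |
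| $dh\perp\mathcal D$ | $L_Xh=0$ for all $X\in\mathcal D$ |
| $\operatorname{tr}A$ | trace of $A$ |

## 2. Morphisms and parallel products of DACSs

The *residual* of (1) is
$$R(x,\dot x,u)=E(x)\dot x-F(x)-G(x)u,$$
where $\dot x$ is treated as an independent variable. The *extended space* of $\Xi$ is $V(\Xi)=\mathbb R^n\times\mathbb R^m\times\mathbb R^l$. Its points are written $y=(x,u,z)$, where $z$ stands for a value of the residual.

**Definition 2.1.** A *morphism* $\Phi:\Xi\to\tilde\Xi$ is a map $V(\Xi)\to V(\tilde\Xi)$ of the form
$$\Phi(x,u,z)=\big(\psi(x),\ \alpha(x)+\beta(x)u,\ Q(x)z\big),\qquad \psi(0)=0,\quad \alpha(0)=0,\tag{2}$$
with smooth coefficients, such that for all $x$ near $0$ and all $\dot x,u$,
$$\tilde R\big(\psi(x),D\psi(x)\dot x,\alpha(x)+\beta(x)u\big)=Q(x)R(x,\dot x,u).\tag{3}$$
A morphism is an *equivalence* if $D\psi(0)$, $\beta(0)$ and $Q(0)$ are invertible. We then call the systems *ex-fb-equivalent* and write $\Xi\sim\tilde\Xi$. A system is *linearizable* if it is equivalent to a linear one.

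This is the local external feedback equivalence of [5, Definition 2.6], normalized to preserve the equilibrium $(x,u)=(0,0)$. Remark 3.5 shows that the uniqueness theorems do not depend on the normalization $\alpha(0)=0$.

**Definition 2.2.** The *parallel product* $\Xi_1\times\Xi_2$ consists of the equations of $\Xi_1$ and $\Xi_2$, written with separate states and separate controls. Thus $V(\Xi_1\times\Xi_2)=V(\Xi_1)\times V(\Xi_2)$. A system is *trivial* if $V(\Xi)=0$. It is *indecomposable* if it is nontrivial and not equivalent to a product of two nontrivial systems.

The following facts are read off directly from (2) and (3).

**(M1)** Compositions of morphisms and inverses of equivalences are morphisms. The matrix $T\Phi$ is block triangular with diagonal blocks $D\psi(0)$, $\beta(0)$, $Q(0)$. Hence a morphism is an equivalence if and only if its tangent map is invertible.

**(M2)** The projections of a product are morphisms, and a pair of morphisms into $\Xi_1$ and $\Xi_2$ is a morphism into $\Xi_1\times\Xi_2$. The zero map is a morphism because $\tilde R(0,0,0)=0$. Thus we may substitute morphisms into one another, repeat arguments, and set arguments to zero.

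**(M3)** Let $\Xi^{\rm lin}=(E(0),DF(0),G(0))$. Then $T\Phi$ is a linear morphism $\Xi^{\rm lin}\to\tilde\Xi^{\rm lin}$. Hence, for linear systems, equivalence and indecomposability have their usual linear meaning. The linearizable indecomposable systems are therefore represented by the blocks (B1)–(B7) of Theorem A.1.

**(M4)** If $\Delta$ is linear, then addition $\Delta\times\Delta\to\Delta$ and multiplication by a real number are morphisms.

Our first tool replaces the generalized kernel of a linear map.

**Proposition 2.3 (stable subsystem).** *Let $\Phi:\Xi\to\Xi$ be a morphism and let $0<\rho<1$. Suppose that $T\Phi$ has no eigenvalue of modulus $\rho$. Then there exist a DACS $\Xi'$ and a morphism $\iota:\Xi'\to\Xi$ such that $T\iota$ is injective and its image is the spectral subspace of $T\Phi$ for the eigenvalues $|\lambda|<\rho$.*

**Proposition 2.4.** *A system $\Xi$ is linearizable if and only if there is a morphism $\Phi:\Xi\to\Xi$ with $T\Phi=\frac12I$.*

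Together they show that a partial addition on an indecomposable system either is degenerate or forces the system to be linear.

**Proposition 2.5.** *Let $\Xi$ be indecomposable, and let $\mu:\Xi\times\Xi\to\Xi$ be a morphism with $T\mu(y,y')=y+By'$. Then either $B$ is nilpotent, or $B$ is invertible and $\Xi$ is linearizable.*

The three propositions are proved in Sections 6.1 and 6.2.

## 3. The feedback canonical decomposition and its uniqueness

We compare two products by following one factor into the other product and back.

**Proposition 3.1.** *Let $\Psi=(\Psi_1,\Psi_2):\Xi\times\Theta\to\Omega\times\Upsilon$ be an equivalence with inverse $\Lambda=(\Lambda_1,\Lambda_2)$, and let $\Xi$ be indecomposable. Let $A$ be the tangent map of the round trip $y\mapsto\Lambda_1(\Psi_1(y,0),0)$.*

(i) *The map $A$ is nilpotent or invertible. If $\Xi$ is not linearizable, then $A$ or $I-A$ is nilpotent.*

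(ii) *If $\Omega$ is also indecomposable and $A$ is not nilpotent, then $\Psi_1(\cdot,0):\Xi\to\Omega$ and $\Lambda_2(0,\cdot):\Upsilon\to\Theta$ are equivalences.*

We can now state the main results.

**Theorem 3.2 (unique decomposition).** *Every smooth DACS (1) is equivalent, locally around the equilibrium, to a finite product of indecomposable systems. If*
$$\Omega_1\times\dots\times\Omega_r\sim\tilde\Omega_1\times\dots\times\tilde\Omega_s$$
*and all factors are indecomposable, then $r=s$ and, after renumbering, $\Omega_i\sim\tilde\Omega_i$ for every $i$.*

**Theorem 3.3 (feedback canonical decomposition FBCD).** *Every smooth DACS (1) is equivalent, locally around the equilibrium, to*
$$\Delta\times\Xi_1\times\dots\times\Xi_k,\qquad k\ge0,\tag{4}$$
*where $\Delta$ is a possibly trivial linear DACS in the **FBCF** and each $\Xi_i$ is indecomposable and not linearizable. Two systems (4) are equivalent if and only if their linear parts have the same blocks and their nonlinear factors agree up to equivalence and order.*

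**Corollary 3.4.** *The following hold for systems of the form (1).*

(i) *If $\Xi\times\Theta\sim\tilde\Xi\times\Theta$, then $\Xi\sim\tilde\Xi$.*

(ii) *If the products of $N\ge1$ copies of $\Xi$ and of $N$ copies of $\tilde\Xi$ are equivalent, then $\Xi\sim\tilde\Xi$.*

(iii) *A product is linearizable if and only if each of its factors is linearizable.*

**Remark 3.5.** Theorems 3.2 and 3.3 and Corollary 3.4 remain true if, as in [5], equivalences need not satisfy $\alpha(0)=0$. Indeed, (3) gives $\tilde G(0)c=0$ for $c=\alpha(0)$. Replacing $\alpha$ by $\alpha-c$ yields an equivalence in our sense onto the *shifted* system $(\tilde E,\tilde F+\tilde Gc,\tilde G)$. A shift of a product is a product of shifts, and a shift does not change a linear system. So the two notions have the same indecomposable systems and the same linearizable systems. It remains to apply Theorem 3.2 to the shifted factors.

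**Corollary 3.6.** *Unique decomposition and cancellation hold in each of the following classes of smooth germs, under transformations fixing the origin:*

(a) *vector fields vanishing at $0$, under diffeomorphisms;*

(b) *constant rank distributions, under diffeomorphisms;*

(c) *systems $\dot x=f(x)+g(x)u$ with $f(0)=0$, under feedback equivalence;*

(d) *systems $\dot x=f(x,u)$ with $f(0,0)=0$, under general static feedback equivalence;*

(e) *explicitations of systems (1) with $\operatorname{rank}E$ constant, under the system feedback equivalence of [5, Definition 3.3].*

The systems in (e) have outputs and two kinds of inputs. Their equivalence is the nonlinear counterpart of the extended Morse equivalence of [6].

Two copies of a linear block can be mixed by any invertible $2\times2$ matrix, so the matching in Theorem 3.2 is not canonical in general. For nonlinear factors it is canonical.

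**Theorem 3.7 (rigidity of the nonlinear factors).** *Let*
$$\Psi:\Xi_0\times\Xi_1\times\dots\times\Xi_k\to\tilde\Xi_0\times\tilde\Xi_1\times\dots\times\tilde\Xi_k$$
*be an equivalence between two **FBCD**s with linear parts $\Xi_0$ and $\tilde\Xi_0$, and let $\Lambda=\Psi^{-1}$. Let $\Psi_{ji}:\Xi_i\to\tilde\Xi_j$ be the $j$-th component of $\Psi$ with all arguments except the $i$-th set to zero. Define $\Lambda_{ij}$ in the same way.*

(i) *For each $i\ge1$ there is exactly one index $j=\pi(i)$ such that $T(\Lambda_{ij}\circ\Psi_{ji})$ is not nilpotent. For this index, all its eigenvalues equal $1$.*

(ii) *The map $\pi$ is a permutation of $\{1,\dots,k\}$, and $\Psi_{00}$ and all $\Psi_{\pi(i)i}$ are equivalences.*

Under two bracket conditions, the product structure itself is unique.

**Theorem 3.8.** *Consider $\dot x=f(x)+\sum_{i=1}^mg_i(x)u_i$, where $f(0)=0$ and the vectors $g_i(0)$ are independent. Let $\mathcal D=\operatorname{span}\{g_1,\dots,g_m\}$. Assume that*

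(A1) *the Lie algebra generated by all $\operatorname{ad}_f^jg_i$ spans $\mathbb R^n$ at $0$;*

(A2) *the skew form $\mathcal D(0)\times\mathcal D(0)\to\mathbb R^n/\mathcal D(0)$ induced by the Lie bracket has zero kernel.*

*Then the linear part of the system is trivial. Every equivalence between two of its **FBCD**s is, up to a permutation, a product of equivalences of the individual factors.*

The results of this section are proved in Sections 6.3 and 6.4.

**Remark 3.9.** (i) The equilibrium assumption cannot be dropped. Let $\Sigma_0$ and $\Sigma_1$ be the germs of $\dot x_1=x_2$, $\dot x_2=u$ at $(0,0)$ and at $(0,1)$. They are not equivalent, since only the first point is an equilibrium. However, subtracting the first copy from the second transforms $\Sigma_1\times\Sigma_1$ into $\Sigma_1\times\Sigma_0$.

(ii) The conclusion of Theorem 3.8 needs some hypothesis, even when there is no linear part. The resonant node $\dot x_1=x_1$, $\dot x_2=2x_2+x_1^2$ is not linearizable. It is indecomposable, because scalar hyperbolic vector fields are linearizable. The product of two copies has the symmetry $x_2\mapsto x_2+(x_1')^2$, which is not a product map.

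## 4. From the FBCF of the linearization to the linear part of the FBCD

By (M3), every block of the linear part in (4) occurs in the **FBCF** of $\Xi^{\rm lin}$. We now determine how many copies of each of these finitely many blocks split off from $\Xi$ itself.

Fix a linear system $\Delta=(E_0,H_0,L_0)$ and write $w=(\xi,\nu,\zeta)$ for the points of $V(\Delta)$. When the target is $\Delta$, equation (3) is linear in $(\psi,\alpha,\beta,Q)$. Hence the morphisms $\Xi\to\Delta$ form a vector space $\mathcal M(\Xi,\Delta)$.

**Definition 4.1.** An *infinitesimal action* of $\Delta$ on $\Xi$ is a vector field on $V(\Xi)$, depending on $w$, of the form
$$\mathcal Y(x,u,z;w)=\big(Y(x)\xi,\ \ a(x,u)\xi+b(x)\nu,\ \ c(x,z)\xi+q(x)\zeta\big).\tag{5}$$
Its matrix coefficients are smooth in $x$, $a$ is affine in $u$, and $c$ is linear in $z$. They must satisfy, identically in $(x,\dot x,u,\xi,\dot\xi,\nu)$,
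$$\frac{\partial R}{\partial x}Y\xi+E\Big(\frac{\partial(Y\xi)}{\partial x}\dot x+Y\dot\xi\Big)-G(a\xi+b\nu)=c(x,R)\xi+q\,(E_0\dot\xi-H_0\xi-L_0\nu).\tag{6}$$
We denote the vector space of infinitesimal actions by $\mathcal A(\Delta,\Xi)$. We write $B_{\mathcal Y}$ for the linear map $w\mapsto\mathcal Y(0;w)$.

Thus an infinitesimal action turns solutions of $\Delta$ into solutions of the variational system of $\Xi$, along every solution of $\Xi$ near the origin.

**Theorem 4.2 (multiplicities of the linear blocks).** *Let $\Xi$ be a smooth DACS (1) and let $\Delta$ be one of the blocks (B1)–(B7). Set $d=2$ if $\Delta$ is a real Jordan block with nonreal eigenvalues, and $d=1$ otherwise. Let $r$ be the rank of the bilinear form*
$$\mathcal M(\Xi,\Delta)\times\mathcal A(\Delta,\Xi)\to\mathbb R,\qquad(\Phi,\mathcal Y)\mapsto\operatorname{tr}(T\Phi\,B_{\mathcal Y}).\tag{7}$$
*Then $\Delta$ occurs exactly $r/d$ times in the **FBCD** of $\Xi$.*

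For the two kinds of controllable chains, the formula can be expressed through the explicitation. Suppose that $E(0)$ has full row rank, and let $E^\dagger$ be a smooth right inverse of $E$. The explicitation is
$$\dot x=f+g^uu+g^vv,\qquad f=E^\dagger F,\quad g^u=E^\dagger G,\quad\operatorname{Im}g^v=\ker E.$$
Let $\mathcal D_v\subseteq\mathcal D$ be the modules of vector fields generated by the columns of $g^v$ and of $[g^u\ g^v]$, respectively.

**Corollary 4.3.** *Suppose that $E(0)$ has full row rank, and let $k\ge1$. Consider the functions $h$ with $h(0)=0$ and the vector fields $Y_1,\dots,Y_k$ satisfying*
$$dL_f^jh\perp\mathcal D\qquad(0\le j\le k-2),\tag{8}$$
$$[Y_i,\mathcal D_v]\subseteq\mathcal D_v,\qquad[Y_i,\mathcal D]\subseteq\mathcal D,\qquad[f,Y_i]+Y_{i-1}\in\mathcal D\qquad(1\le i\le k),\tag{9}$$
*where $Y_0=0$. The number of chains of length $k$ in the **FBCD** is the rank of the pairing $L_{Y_1}h(0)$, taken under the following additional conditions:*

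(i) *for $u$-chains (B1), $dL_f^{k-1}h\perp\mathcal D_v$ and $Y_k\in\mathcal D$;*

(ii) *for $v$-chains (B2), $Y_k\in\mathcal D_v$.*

The fields $Y_i$ need not commute, and $\mathcal D$ need not have constant rank. Both results are proved in Section 6.5.

## 5. Example

Let $\omega:\mathbb R^p\times\mathbb R^p\to\mathbb R^p$ be symmetric and bilinear, and let $P\in\mathbb R^{m\times p}$ have full row rank. Consider the DACS
$$\dot x_1=x_2+\tfrac12\omega(x_3,x_3),\qquad\dot x_2=x_3,\qquad P\dot x_3=u,\qquad x_1,x_2,x_3\in\mathbb R^p.\tag{10}$$
Its linearization consists of $m$ $u$-chains and $p-m$ $v$-chains, all of length 3. Put
$$\mathscr K=\ker P,\qquad\mathscr N=\{\eta\mid\omega(\eta,\cdot)=0\},\qquad\mathscr I=\operatorname{span}\{\omega(\eta,\eta')\}.$$
Write $\eta\,\partial_i$ for the vector field whose only nonzero component is $\eta$, in the direction of $x_i$. Then $\mathcal D$ consists of all fields $\eta\,\partial_3$, and $\mathcal D_v$ consists of those for which $\eta$ takes values in $\mathscr K$.

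*Step 1: the functions.* For $k=3$, condition (8) says that $h$ and $L_fh$ do not depend on $x_3$. This means that $h=h(x_1)$ and that $dh$ vanishes on $\mathscr I$. Then $\partial(L_f^2h)/\partial x_3=\partial h/\partial x_1$. So the additional condition in Corollary 4.3(i) says that $dh$ also vanishes on $\mathscr K$. Linear functions realize all admissible values of $dh(0)$.

*Step 2: the vector fields.* Let $Y_3=\eta(x)\partial_3$. By (9), $Y_2=\omega(x_3,\eta)\partial_1+\eta\,\partial_2$ modulo $\mathcal D$. The condition $[Y_2,\mathcal D]\subseteq\mathcal D$ forces $\eta$ to be independent of $x_3$ and to take values in $\mathscr N$. Since $f(0)=0$, the $x_1$-component of $Y_1(0)$ is $\eta(0)$. Conversely, for every constant $\eta\in\mathscr N$, the fields $Y_i=\eta\,\partial_i$ satisfy (9).

*Step 3: the ranks.* The numbers of $u$-chains and $v$-chains in the **FBCD** of (10) are therefore, respectively,
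$$\dim\frac{\mathscr N}{\mathscr N\cap(\mathscr I+\mathscr K)}\qquad\text{and}\qquad\dim\frac{\mathscr N\cap\mathscr K}{\mathscr N\cap\mathscr K\cap\mathscr I}.$$

For instance, take $p=2$, $m=1$ and $\omega(\eta,\eta')=\eta_2\eta_2'e_2$. One $u$-chain splits off if $\mathscr K=\mathbb Re_2$, and one $v$-chain splits off if $\mathscr K=\mathbb Re_1$. If $\mathscr K=\mathbb R(e_1+e_2)$, the linear part is trivial. In all three cases the linearization has the same **FBCF**.

In the last case, (10) is even indecomposable. Otherwise it would have two factors whose linearizations are a $u$-chain and a $v$-chain. Their explicitations, regarded as ordinary single-input systems, would decompose the system (10) with $P=I$, which has a linear chain as a factor. By Theorem 3.2, one of the two explicitations would be feedback linearizable. The corresponding factor would then be linearizable, a contradiction.

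## 6. Proofs of the results

### 6.1. Proof of Proposition 2.3

Let $\ell_\rho$ be the Banach space of sequences $\mathbf y=(y_j)_{j\ge0}$ with finite norm $\sup_j\rho^{-j}|y_j|$. The size of the vectors $y_j$ will be clear from the context. Since $\rho<1$, this space embeds continuously in the space $\ell_\infty$ of bounded sequences.

*Step 1: two facts about $\ell_\rho$.* Let $A$ be a real square matrix with no eigenvalue of modulus $\rho$, and let $\Pi$ be its spectral projector for $|\lambda|<\rho$. Then
$$\mathcal L_A:\ell_\rho\to\operatorname{Im}\Pi\times\ell_\rho,\qquad\mathcal L_A\mathbf y=\big(\Pi y_0,\ (y_{j+1}-Ay_j)_j\big),$$
is an isomorphism. It is injective because $(A^jy_0)_j\in\ell_\rho$ only if $y_0\in\operatorname{Im}\Pi$. A bounded inverse sends $(s,\mathbf r)$ to
$$y_j=A^js+\sum_{i<j}A^{j-1-i}\Pi r_i-\sum_{i\ge j}A^{j-1-i}(I-\Pi)r_i,$$
where negative powers are taken on $\ker\Pi$.

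Next, for a smooth germ $M$, the map $\mathbf x\mapsto(M(x_j))_j$ is smooth from a neighborhood of $0$ in $\ell_\infty$ to $\ell_\infty$. This follows from Taylor's formula with uniform remainder or, in the analytic case, from the power series of $M$. If $M(0)=0$, write $M(x)=\hat M(x)x$ with $\hat M$ smooth. Termwise multiplication $\ell_\infty\times\ell_\rho\to\ell_\rho$ is bounded, so the same map is then smooth near $0$ from $\ell_\rho$ to $\ell_\rho$.

*Step 2: decaying orbits.* Write $\Phi$ as in (2). Let $\Pi_x,\Pi_u,\Pi_z$ be the spectral projectors of $D\psi(0),\beta(0),Q(0)$ for $|\lambda|<\rho$, and let $\xi,\nu,\zeta$ range over their images. The map
$$\mathbf x\mapsto\big(\Pi_xx_0,\ (x_{j+1}-\psi(x_j))_j\big)$$
has derivative $\mathcal L_{D\psi(0)}$ at $0$. By the inverse function theorem, there is a smooth map $\xi\mapsto\mathbf x(\xi)\in\ell_\rho$ with $\mathbf x(0)=0$ and
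$$x_{j+1}=\psi(x_j),\qquad\Pi_xx_0=\xi.$$
Now consider the linear problems
$$u_{j+1}-\beta(x_j)u_j=\alpha(x_j),\qquad\Pi_uu_0=\nu,\tag{11}$$
$$z_{j+1}-Q(x_j)z_j=0,\qquad\Pi_zz_0=\zeta.\tag{12}$$
Their operators depend smoothly on $\xi$ and equal $\mathcal L_{\beta(0)}$ and $\mathcal L_{Q(0)}$ at $\xi=0$. Moreover, $(\alpha(x_j))_j\in\ell_\rho$ because $\alpha(0)=0$. So for small $\xi$, both problems have unique solutions in $\ell_\rho$. These solutions are smooth in $\xi$. The first is affine in $\nu$ and the second is linear in $\zeta$. Hence
$$\iota(\xi,\nu,\zeta):=(x_0,u_0,z_0)=\big(\psi'(\xi),\ \alpha'(\xi)+\beta'(\xi)\nu,\ Q'(\xi)\zeta\big)$$
has the form (2).

*Step 3: the subsystem.* Given $\dot\xi$, put $\dot x_j=Dx_j(\xi)\dot\xi$. This sequence belongs to $\ell_\rho$ and satisfies $\dot x_{j+1}=D\psi(x_j)\dot x_j$. Put $r_j=R(x_j,\dot x_j,u_j)$. Since $F(0)=0$, we have $\mathbf r\in\ell_\rho$. By (3), $r_{j+1}=Q(x_j)r_j$. Thus $\mathbf r$ is the solution of (12) with $\zeta=\Pi_zr_0$, which gives
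$$r_0=Q'(\xi)\,\Pi_zr_0.\tag{13}$$
Define $R'(\xi,\dot\xi,\nu)=\Pi_zr_0$. This function is affine in $(\dot\xi,\nu)$ and vanishes at the origin, so it is the residual of a DACS $\Xi'$. Equation (13) says exactly that $\iota:\Xi'\to\Xi$ is a morphism.

*Step 4: the tangent map.* We have $\operatorname{diag}(\Pi_x,\Pi_u,\Pi_z)\circ\iota=\mathrm{id}$, so $T\iota$ is injective. The sequences $(x_j,u_j,z_j)_j$ form a smooth family of orbits of $\Phi$ in $\ell_\rho$. Differentiating the family at the origin gives orbits of $T\Phi$ in $\ell_\rho$. Hence $\operatorname{Im}T\iota$ lies in the spectral subspace of $T\Phi$ for $|\lambda|<\rho$. The two spaces have the same dimension because $T\Phi$ is block triangular. ∎

### 6.2. Proofs of Propositions 2.4 and 2.5

*Proof of Proposition 2.4. Only if.* Transport multiplication by $\frac12$ from the linear system to $\Xi$.

*If.* By Theorem A.2, there is a smooth local diffeomorphism $\Gamma$ of $V(\Xi)$ with $T\Gamma=I$ and $\Gamma\circ\Phi=\frac12\Gamma$. On a fixed neighborhood of $0$, the maps
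$$\Phi_j:=2^j\Phi^j=2^j\,\Gamma^{-1}(2^{-j}\Gamma)$$
converge to $\Gamma$ together with their first derivatives. Each $\Phi_j$ has the form (2). So $\Gamma$ has this form too, and the coefficients converge.

The map $\Phi_j$ is a morphism from $\Xi$ to the system with residual
$$R_j(x,\dot x,u)=2^jR(2^{-j}x,2^{-j}\dot x,2^{-j}u).$$
The corresponding identity (3) holds on a neighborhood independent of $j$, since $\psi$ maps a small ball into itself. The functions $R_j$ converge locally uniformly to the residual of $\Xi^{\rm lin}$. Passing to the limit shows that $\Gamma:\Xi\to\Xi^{\rm lin}$ is a morphism. It is an equivalence by (M1). ∎

*Proof of Proposition 2.5.* Write $V(\Xi)=K\oplus J$, where both subspaces are invariant under $B$, the restriction $B|_K$ is nilpotent, and $B|_J$ is invertible.

The morphism $\theta=\mu(0,\cdot)$ has tangent map $B$. Proposition 2.3, with $\rho$ small, gives $\iota_K:\Xi_K\to\Xi$ whose tangent map is injective with image $K$.

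Define $\chi_0=\mathrm{id}$ and $\chi_{N+1}(y)=\mu(\chi_N(y),y)$. Then $T\chi_N=I+NB$. Its eigenvalues on $K$ equal $1$. For large $N$, its eigenvalues on $J$ have modulus greater than $2$, so $\chi_N$ is an equivalence. Proposition 2.3, applied to $\chi_N^{-1}$ with $\rho=\frac12$, gives $\iota_J:\Xi_J\to\Xi$ whose tangent map is injective with image $J$.

Since $BJ=J$, the morphism
$$\Xi_K\times\Xi_J\to\Xi,\qquad(y,y')\mapsto\mu(\iota_K(y),\iota_J(y')),$$
has an invertible tangent map. It is thus an equivalence, and indecomposability gives $J=0$ or $K=0$.

If $J=0$, then $B$ is nilpotent. If $K=0$, then $B$ and $\theta$ are invertible, and the morphism $y\mapsto\mu(y,\theta^{-1}(y))$ has tangent map $2I$. Applying Proposition 2.4 to its inverse shows that $\Xi$ is linearizable. ∎

### 6.3. Proofs of Proposition 3.1, Theorems 3.2 and 3.3, and their corollaries

*Proof of Proposition 3.1.* Write $T\Psi=[P_{ij}]$ and $T\Lambda=[S_{ij}]$ as $2\times2$ block matrices. Then
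$$A=S_{11}P_{11},\qquad S_{12}P_{21}=I-A,\qquad P_{12}S_{21}=I-P_{11}S_{11}.$$

(i) By (M2), the following maps are morphisms:
$$\begin{aligned}
\gamma(y,y')&=\Lambda_1\big(\Psi_1(y,0),\Psi_2(y',0)\big),\\
\kappa(y')&=\Lambda_2\big(\Psi_1(y',0),0\big),\\
\mu(y,y')&=\Lambda_1\big(\Psi_1(y,\kappa(y')),\Psi_2(y,0)\big).
\end{aligned}$$
We have $T\gamma(y,y')=Ay+(I-A)y'$ and
$$T\mu(y,y')=S_{11}\big(P_{11}y+P_{12}S_{21}P_{11}y'\big)+S_{12}P_{21}y=y+(A-A^2)y'.$$
Apply Proposition 2.5 to $\mu$. If $A-A^2$ is not nilpotent, then it is invertible and $\Xi$ is linearizable. In this case $A$ is invertible and (i) holds.

Otherwise $V(\Xi)=V_0\oplus V_1$, where $V_\lambda$ is the generalized eigenspace of $A$ for the eigenvalue $\lambda$. Apply Proposition 2.3 with $\rho=\frac12$ to $\gamma(\cdot,0)$ and to $\gamma(0,\cdot)$. This gives $\iota_0:\Xi^0\to\Xi$ and $\iota_1:\Xi^1\to\Xi$, whose tangent maps are injective with images $V_0$ and $V_1$.

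Now $A$ is invertible on $V_1$, and $I-A$ is invertible on $V_0$. Therefore $(y,y')\mapsto\gamma(\iota_1(y),\iota_0(y'))$ is an equivalence $\Xi^1\times\Xi^0\to\Xi$. By indecomposability, $V_1=0$ or $V_0=0$. Thus $A$ or $I-A$ is nilpotent, and in the latter case $A$ is invertible.

(ii) Since $S_{11}P_{11}$ is not nilpotent, neither is $P_{11}S_{11}$. The latter is the tangent map of the round trip of $\Omega$ for the equivalence $\Lambda$. By (i), both products are invertible, so $P_{11}$ is invertible. Then $S_{22}$ is invertible as well, being the inverse of the Schur complement $P_{22}-P_{21}P_{11}^{-1}P_{12}$. Now use (M1). ∎

*Proof of Theorem 3.2.* Existence follows by induction on $\dim V(\Xi)$, the trivial system being the empty product.

For uniqueness we use induction on $r$, the case $r=0$ being clear. Let $A_j$ be the tangent map of the round trip of $\Omega_1$ through $\tilde\Omega_j$. Multiplying the tangent maps of the equivalence and its inverse gives $\sum_jA_j=I$. Hence some $A_j$ has nonzero trace and is not nilpotent. By Proposition 3.1(ii),
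$$\Omega_1\sim\tilde\Omega_j\qquad\text{and}\qquad\prod_{i\ne1}\Omega_i\sim\prod_{i\ne j}\tilde\Omega_i.$$
The induction hypothesis finishes the proof. ∎

*Proof of Theorem 3.3 and Corollary 3.4.* Decompose $\Xi$ into indecomposable factors. By (M3), each linearizable factor can be replaced by a block of the **FBCF**. Collecting these blocks gives (4).

By Theorem 3.2, the multiplicity of each class of indecomposable systems is well defined and additive under products. These multiplicities determine the system up to equivalence. A system is linearizable exactly when the multiplicities of all nonlinearizable classes vanish. All the assertions follow. ∎

*Proof of Corollary 3.6.* Up to equivalence, the five classes correspond to the DACSs with the following properties.

(a) $m=0$ and $E(0)$ is invertible.

(b) $m=0$, $F=0$ and $E(0)$ has full row rank. The distribution is $\ker E$.

(c) $E(0)$ is invertible.

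(d) $m=0$, $E(0)$ has full row rank and $\ker E$ is involutive. Here $(x,u)$ is the generalized state, and the Frobenius theorem brings $E$ to the form $[I\ \ 0]$.

(e) $\operatorname{rank}E$ is constant.

In (a)–(d), the matrix $Q$ is determined by $\psi$, and (3) reduces to the stated equivalence. For (e), two DACSs with $\operatorname{rank}E$ constant are locally ex-fb-equivalent if and only if their explicitations are locally system feedback equivalent [5, Theorem 3.4].

Each property is invariant under equivalence, and it holds for a product if and only if it holds for both factors. The correspondences respect products. So Theorem 3.2 and Remark 3.5 apply within each class. ∎

### 6.4. Proofs of Theorems 3.7 and 3.8

*Proof of Theorem 3.7.* Put $P_{ji}=T\Psi_{ji}$ and $S_{ij}=T\Lambda_{ij}$, and fix $i\ge1$. By Proposition 3.1(i), the eigenvalues of $S_{ij}P_{ji}$ are either all $0$ or all $1$. Its trace is accordingly $0$ or $\dim V(\Xi_i)$. Since $\sum_{j=0}^kS_{ij}P_{ji}=I$, the second case occurs for exactly one $j$. This proves (i).

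Let $C$ be any linear endomorphism of the linear system $\tilde\Xi_0$. We define a morphism $\Xi_i\times\Xi_i\to\Xi_i$ on a pair $(y,y')$ in three steps:

1. Apply $\Psi$ to the point with $i$-th entry $y$ and all other entries zero.
2. Add $C\Psi_{0i}(y')$ to the component in $\tilde\Xi_0$, using (M4).
3. Apply the $i$-th component of $\Lambda$.

The tangent map of this morphism is $y+S_{i0}CP_{0i}y'$. By Proposition 2.5,
$$S_{i0}CP_{0i}\ \text{ is nilpotent for every }C.\tag{14}$$

Taking $C=I$ gives $\pi(i)\ne0$. By Proposition 3.1(ii), $\Psi_{\pi(i)i}$ is then an equivalence. Since $S_{ij}P_{ji}$ and $P_{ji}S_{ij}$ are nilpotent simultaneously, the matching defined by $\Lambda$ is inverse to $\pi$. So $\pi$ is a permutation.

Finally, $N=\sum_{i\ge1}P_{0i}S_{i0}$ is a linear endomorphism of $\tilde\Xi_0$. By (14), $\operatorname{tr}(CN)=0$ for every $C$. Taking $C=N^{s-1}$ gives $\operatorname{tr}N^s=0$ for all $s\ge1$, so $N$ is nilpotent. Therefore $P_{00}S_{00}=I-N$ is invertible. By symmetry, $S_{00}P_{00}$ is invertible too. Hence $\Psi_{00}$ is an equivalence. ∎

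*Proof of Theorem 3.8.* After multiplication by $E^{-1}$, every factor is control-affine with independent control fields. Conditions (A1) and (A2) are feedback invariant. Both pass to factors, since the spaces involved are direct sums over the factors. For a linear factor, (A2) forces the control distribution to be zero, and (A1) then forces the factor to be trivial.

Consider an equivalence of two **FBCD**s and fix a factor. Let $x$ be its state, $f$ its drift and $\mathcal D$ its control distribution. Let $x'$, $f'$ and $\mathcal D'$ denote the same objects for the product of the remaining factors. Let $\psi(x,x')$ be the state map into the matching factor $(\tilde f,\tilde{\mathcal D})$. By Theorem 3.7, near the origin $\partial_x\psi$ is invertible and maps $\mathcal D$ onto $\tilde{\mathcal D}$. We show that $\psi$ does not depend on $x'$.

Let $X$ be the drift $f+f'$ or a control field of the product. By (3),
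$$D\psi\,X=\varepsilon\,\tilde f\circ\psi+\sum_j\lambda_j\,\tilde g_j\circ\psi,$$
with $\varepsilon\in\{0,1\}$ and smooth functions $\lambda_j$. If a vector field $Z$ satisfies $D\psi\,Z=0$, then differentiating along $Z$ gives
$$D\psi\,[Z,X]=\sum_j(L_Z\lambda_j)\,\tilde g_j\circ\psi\in\tilde{\mathcal D}.\tag{15}$$

We claim that a vector field $W$ on the $x'$-space with $D\psi\,W\in\tilde{\mathcal D}$ satisfies $D\psi\,W=0$. Indeed, $U=(\partial_x\psi)^{-1}D\psi\,W$ is a section of $\mathcal D$ depending on $x'$, and $D\psi\,(W-U)=0$. Let $g$ be a control field of the fixed factor. Then $[W-U,g]=-[U,g]$ is tangent to the $x$-space, so (15) gives $[U,g]\in\mathcal D$. Condition (A2) persists near $0$. Hence $U=0$, which proves the claim.

The fields $W$ on the $x'$-space with $D\psi\,W=0$ form a Lie algebra. By the claim, it contains $\mathcal D'$. By (15) and the claim, it is invariant under $\operatorname{ad}_{f'}$. Condition (A1) now gives $\partial_{x'}\psi=0$ near the origin.

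Since the $\tilde g_j$ are independent, (3) determines $Q$, $\alpha$ and $\beta$ from $\psi$. So the whole component of the equivalence involves only the fixed factor. ∎

### 6.5. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Define the finite-dimensional vector spaces
$$\mathscr C(\Xi)=\{T\Phi\mid\Phi\in\mathcal M(\Xi,\Delta)\},\qquad\mathscr B(\Xi)=\{B_{\mathcal Y}\mid\mathcal Y\in\mathcal A(\Delta,\Xi)\}.$$
The rank $r(\Xi)$ of (7) is the rank of $\operatorname{tr}(CB)$ on $\mathscr C(\Xi)\times\mathscr B(\Xi)$.

*Step 1: integration.* We show that $B\in\mathscr B(\Xi)$ if and only if there is a morphism $\mu:\Xi\times\Delta\to\Xi$ with $T\mu(y,w)=y+Bw$.

Let $\mathcal Y$ be an infinitesimal action. For fixed $w$, let $(x_\tau,u_\tau,z_\tau)$ be its flow starting at $(x,u,z)$. For small $(x,\xi)$, the flow exists for $0\le\tau\le1$. By (5), $x_\tau=\psi_\tau(x,\xi)$, while $u_\tau$ is affine in $(u,\nu)$ and $z_\tau$ is linear in $(z,\zeta)$. So the time-one map $\mu$ has the form (2). The linear part of $\mathcal Y$ at the origin is $B_{\mathcal Y}w$, which gives $T\mu(y,w)=y+B_{\mathcal Y}w$.

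To check (3), put
$$\dot x_\tau=\partial_x\psi_\tau\,\dot x+\partial_\xi\psi_\tau\,\dot\xi,\qquad r_\tau=R(x_\tau,\dot x_\tau,u_\tau).$$
The derivative of $r_\tau$ with respect to $\tau$ is the left-hand side of (6), evaluated at $(x_\tau,\dot x_\tau,u_\tau)$. Hence
$$\frac{dr_\tau}{d\tau}=c(x_\tau,r_\tau)\xi+q(x_\tau)(E_0\dot\xi-H_0\xi-L_0\nu).$$
If we take $z=R(x,\dot x,u)$ and $\zeta=E_0\dot\xi-H_0\xi-L_0\nu$, then $z_\tau$ solves the same initial value problem. Thus $r_1=z_1$, which is (3) for $\mu$.

Conversely, let $\mu$ be given. Composing it with the inverse of $\mu(\cdot,0)$, we may assume that $\mu(y,0)=y$, without changing $T\mu$. By (M4), $\mu(y,\tau w)$ is a morphism for every $\tau$. Its derivative at $\tau=0$ has the form (5), and differentiating (3) at $\tau=0$ gives (6). The resulting action satisfies $B_{\mathcal Y}=B$.

*Step 2: invariance and additivity.* By Step 1, an equivalence $\Psi$ induces the bijections $C\mapsto C(T\Psi)^{-1}$ and $B\mapsto(T\Psi)B$. So $r(\Xi)$ is an invariant.

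For a product we have
$$\mathscr C(\Xi_1\times\Xi_2)=\mathscr C(\Xi_1)\oplus\mathscr C(\Xi_2),\qquad\mathscr B(\Xi_1\times\Xi_2)=\mathscr B(\Xi_1)\oplus\mathscr B(\Xi_2).$$
The inclusions "$\subseteq$" follow by composing with the inclusions and projections of the factors. For "$\supseteq$", use the morphisms $\Phi_1(y_1)+\Phi_2(y_2)$ and $(\mu_1(y_1,w),\mu_2(y_2,w))$. The pairing becomes $\operatorname{tr}(C_1B_1)+\operatorname{tr}(C_2B_2)$, so $r$ is additive. It remains to compute $r$ for indecomposable systems.

*Step 3: other indecomposable systems.* Let $\Xi$ be indecomposable. Suppose that $\operatorname{tr}(CB)\ne0$, where $C=T\Phi$ and $B$ comes from $\mu$. Then neither $BC$ nor $CB$ is nilpotent. The morphisms
$$(y,y')\mapsto\mu(y,\Phi(y')),\qquad(w,w')\mapsto w+\Phi(\mu(0,w'))$$
have tangent maps $y+BCy'$ and $w+CBw'$. By Proposition 2.5, both $BC$ and $CB$ are invertible, so $\Phi$ is an equivalence. Thus $r(\Xi)=0$ unless $\Xi\sim\Delta$.

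*Step 4: the block itself.* Both $\mathscr C(\Delta)$ and $\mathscr B(\Delta)$ equal the algebra of linear endomorphisms of $\Delta$. By Proposition 2.5, every element of this algebra is nilpotent or invertible. Hence the kernel of the trace form consists exactly of the noninvertible elements.

For a Jordan block with minimal polynomial $\varphi^k$, where $\varphi$ is irreducible, the algebra is $\mathbb R[s]/(\varphi^k)$. So $r(\Delta)=\deg\varphi=d$.

For every other block, either one of $l,n,m$ is odd or $\ker E_0$ is a line. In both cases, each endomorphism $C$ has a real eigenvalue $\lambda$, and $C-\lambda I$ lies in the kernel of the form. So $r(\Delta)=1=d$. ∎

*Proof of Corollary 4.3.* Let $\Delta$ be a chain of length $k$, and write $\psi=(h_1,\dots,h_k)$. For $i<k$, the $i$-th row of (3) is equivalent to $dh_i\perp\mathcal D$ and $h_{i+1}=L_fh_i$. For a $u$-chain, the last row requires $dh_k\perp\mathcal D_v$ and determines $\alpha$ and $\beta$. In both cases $Q$ is determined by $\psi$. So the morphisms correspond to the stated functions $h=h_1$.

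Let $Y_1,\dots,Y_k$ be the columns of $Y$ in (5). The coefficients of $\dot\xi$ and $\nu$ in (6) give $EY=qE_0$ and $Gb=qL_0$. These equations determine $q$. They are solvable exactly when $Y_k\in\mathcal D$ for a $u$-chain, and when $Y_k\in\mathcal D_v$ for a $v$-chain. In both cases the $i$-th column of $qH_0$ is $EY_{i-1}$.

The coefficient of $\xi_i$ in (6) then requires that
$$\frac{\partial R}{\partial x}Y_i+E\,DY_i\,\dot x-Ga_i(x,u)+EY_{i-1}\tag{16}$$
have the form $c_i(x)R$. Expression (16) is affine in $\dot x$, and the coefficient of $\dot x$ depends only on $x$. Since $E$ has full row rank, the requirement says that (16) vanishes for $\dot x=X:=f+g^uu+g^vv$, for all constant $u,v$.

Differentiating $R(x,X(x),u)=0$ along $Y_i$ turns this condition into
$$E\big([X,Y_i]+Y_{i-1}\big)=Ga_i(x,u).$$
A solution $a_i$, affine in $u$, exists if and only if (9) holds.

Finally, on a chain, the only linear functions satisfying (8) are the multiples of $\xi_1$. So every linear endomorphism of a chain is a multiple of the identity. Looking at the first diagonal entry gives $T\Phi\,B_{\mathcal Y}=L_{Y_1}h(0)\,I$. Now apply Theorem 4.2 with $d=1$. ∎

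## 7. Conclusion

Around an equilibrium, the uniqueness of the blocks in the feedback canonical form extends to all smooth and analytic DACSs. Each system has a well-defined linear part and a well-defined collection of indecomposable nonlinear factors, and every equivalence matches the nonlinear factors canonically. The blocks of the linear part are counted by linear partial differential equations. Local feedback classification at equilibria is thereby reduced to the classification of indecomposable nonlinearizable systems. We do not classify these systems, nor do we give a finite algorithm for finding them.

## Appendix

**Theorem A.1 (FBCF [15]; see also [2, 6]).** *Every linear DACS is linearly ex-fb-equivalent to a product of blocks from the following list, where $k\ge1$. The blocks are uniquely determined up to order.*

| Block | Equations |
|---|---|
| (B1), $u$-chain | $\dot x_1=x_2,\ \dots,\ \dot x_{k-1}=x_k,\ \dot x_k=u$ |
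| (B2), $v$-chain | $\dot x_1=x_2,\ \dots,\ \dot x_{k-1}=x_k$, with $x_k$ free |
| (B3) | $\dot x=Jx$, with $J$ a single real Jordan block, up to similarity |
| (B4) | $0=x_1,\ \dot x_1=x_2,\ \dots,\ \dot x_{k-1}=u$; for $k=1$, $0=u$ |
| (B5) | $0=x_1,\ \dot x_1=x_2,\ \dots,\ \dot x_{k-1}=x_k$ |
| (B6) | $0=x_1,\ \dot x_1=x_2,\ \dots,\ \dot x_{k-1}=0$; for $k=1$, $0=0$ |
| (B7) | one control, no state and no equation |

**Theorem A.2 (Poincaré [1] in the analytic case, Sternberg [19] in the $\mathcal C^\infty$ case).** *Let $\Phi$ be a smooth map germ of $\mathbb R^N$ with $\Phi(0)=0$ and $D\Phi(0)=\frac12I$. Then there is a smooth local diffeomorphism $\Gamma$ with $\Gamma(0)=0$, $D\Gamma(0)=I$ and $\Gamma\circ\Phi=\frac12\Gamma$.*

This is a special case of the linearization theorem for nonresonant contractions.
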